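# A parallel weight set decomposition algorithm for finding all efficient extreme outcomes in polynomially many rounds of weighted sum problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weight set decomposition methods find the efficient extreme outcomes of a multiple objective program by solving weighted sum problems one after another, and this sequence can be exponentially long. We show that it can be parallelized with almost no additional solves. Suppose that there are $p$ objectives, $q$ efficient extreme outcomes of bit size at most $L$, and $f$ vertices in the weight set decomposition. The standard sequential method solves at most $q+f$ weighted sum problems, with ties broken lexicographically. We give a randomized algorithm that always solves at most $(1+\varepsilon)(q+f)$ of them, in an expected number of parallel rounds polynomial in $p$, $L$ and $1/\varepsilon$. This holds for every $p$; the time spent choosing the weights is shown to be output-polynomial when $p$ is fixed. For nondegenerate multiple objective linear programs, with $p$ part of the input, a variant runs in expected polynomial parallel time with expected output-polynomial work. Finally, for fixed $p$ and a sufficiently large polynomial budget $K$ of weighted sum problems per round, we show that order $L/\log K$ rounds suffice, and are needed in the worst case by methods that use only such problems.

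*Keywords:* Multiple objective programming; Weight set decomposition; Outcome set; Parallel algorithm

## 1. Introduction

Consider the multiple objective linear program

$$\text{(MOLP)}\qquad \text{Vmax } Cx\quad\text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax\leqslant b,\ x\geqslant 0\},$$

where $C$ is $p\times n$ with $p\geqslant2$, $A$ is $m\times n$, the data are rational, and $X$ is nonempty and compact. Its *outcome set* is $Y=\{Cx\mid x\in X\}$. A point $y\in Y$ is *efficient* if no other $y'\in Y$ satisfies $y'\geqslant y$. We write $Y_E\cap Y_{ex}$ for the set of efficient extreme points of $Y$, and $q$ for its cardinality. Most of this article applies to any rational polytope $Y$, such as the convex hull of the outcomes of a bounded integer program.

Benson and Sun [5] generate $Y_E\cap Y_{ex}$ by decomposing the set of weights into one cell for each of its points. They repeatedly choose a weight outside the cells found so far and maximize the corresponding weighted sum. Their aim was to bring larger problems within reach, and they expected the search for the next weight to be the hardest step. Weight set methods have since become a standard tool [21,24]. The dual variant of Benson's algorithm [6,11], which is closely related to the probing of polytopes [9], needs at most

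$$N=q+f$$

weighted sum problems, where $f$ is the number of vertices of the decomposition.

These methods choose each weight after seeing the previous answer, and $q$ can be exponential in the input length even for $p=2$ [20]. It is therefore natural to ask whether many solvers can share the work. For $p=2$ they can. Dichotomic search [2] splits into independent subproblems, and an area argument (cf. [8]) bounds its depth by a multiple of the bit size of the outcomes. For $p\geqslant3$, parallelism has been used to speed up the polyhedral computations [7] and to batch the subproblems of approximation methods [1]. However, we know of no exact method for which the number of rounds has been bounded by a polynomial in $p$ and the bit size while the number of solves stays polynomial in $N$.

There are three difficulties. First, passing from each cell to its neighbors can take exponentially many rounds, since the cells may form a path. Second, a batch of weights may return the same outcome many times. Third, a weight chosen to jump ahead may return nothing new, and one cannot tell this in advance.

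In this article we overcome these difficulties. A *call* is the solution of one weighted sum problem, with ties broken lexicographically. A *round* is a set of calls made simultaneously. Let $L$ bound the bit size of the points of $Y_E\cap Y_{ex}$, in the sense of Section 2. We prove the following.

1. For every $p$, a randomized algorithm finds $Y_E\cap Y_{ex}$ with at most $(1+\varepsilon)N$ calls, in an expected number of rounds polynomial in $p$, $L$ and $1/\varepsilon$ (Theorem 4). This is the main result. The computation between rounds is output-polynomial for fixed $p$. No always correct method that uses only calls, and is not given $L$, can make fewer than $N/2$ calls on any instance (Theorem 1).

2. If $X$ is nondegenerate, then $(1+\varepsilon)q$ calls suffice for problem (MOLP), and the whole computation takes expected polynomial parallel time and expected output-polynomial work. Here $p$ is part of the input (Theorem 3).

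3. Fix $p$, let $L$ be known, and allow $K$ calls per round, where $K$ is at least a suitable polynomial in $q$ and $L$. Then $O(1+L/\log K)$ rounds suffice. For methods that use only calls, this order cannot be improved in the worst case (Theorems 5 and 6).

Section 2 contains preliminaries. Section 3 presents a basic rule for choosing batch sizes and applies it to nondegenerate linear programs. Section 4 develops the main algorithm. Section 5 treats computation and the number of rounds for fixed $p$, and Section 6 concludes. Some proofs are deferred to Appendix A.

## 2. Preliminaries

Logarithms are to base 2. Let $Y\subset\mathbb R^p$ be a nonempty rational polytope, and define

$$\Lambda=\Big\{w\geqslant0\ \Big|\ \sum_i w_i=1\Big\},\qquad h(w)=\max_{y\in Y}\langle w,y\rangle .$$

The *cell* of $y\in Y_E\cap Y_{ex}$ is $W(y)=\{w\in\Lambda\mid\langle w,y\rangle=h(w)\}$. The cells are $(p-1)$-dimensional polytopes that cover $\Lambda$, and $y$ is the unique maximizer for weights in the interior of $W(y)$ [4,5]. Interiors and volumes are taken in the affine hull of $\Lambda$ or of $\Lambda\times\mathbb R$. They are normalized so that $\Lambda$ and $\Lambda\times[0,1]$ have volume 1.

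A call at a rational $w\in\Lambda$ returns the lexicographically largest maximizer of $\langle w,\cdot\rangle$ over $Y$. This point belongs to $Y_E\cap Y_{ex}$. For problem (MOLP), at most $p+1$ linear programs produce it, together with an extreme point of $X$ that maps to it (cf. [5, Section 3]).

A point has *size at most* $\ell$ if it equals $u/v$, where $u\in\mathbb Z^p$, $v\in\mathbb Z$, $\|u\|_\infty\leqslant2^\ell$ and $1\leqslant v\leqslant2^\ell$. Let $L$ be the least integer such that $2^L\geqslant4p$ and all points of $Y_E\cap Y_{ex}$ have size at most $L$.

For a nonempty set $E\subseteq Y_E\cap Y_{ex}$, put

$$h_E(w)=\max_{y\in E}\langle w,y\rangle,\qquad D(E)=\{(w,t)\mid w\in\Lambda,\ t\geqslant h_E(w)\}.$$

Let $D=D(Y_E\cap Y_{ex})$, so that $D\subseteq D(E)$. The $f$ vertices of $D$ lie over the vertices of the cells. They correspond to the facets of $Y-\mathbb R^p_+$ [17]. We call $w$ the *weight* of the point $(w,t)$, and we say that $y$ *cuts off* $(w,t)$ if $t<\langle w,y\rangle$. A call at $w$ either shows that $(w,t)\in D$ or returns a point that cuts it off.

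During an algorithm, $E$ is the set of answers received so far. A vertex of $D(E)$ is *confirmed* if its weight has been called. The points of $E$ and the confirmed vertices are called *discoveries*.

**Lemma 1.** *A confirmed vertex is a vertex of $D$ and of every later $D(E)$, so there are at most $N$ discoveries. A call at the weight of an unconfirmed vertex yields a new discovery. If all vertices of $D(E)$ are confirmed, then $E=Y_E\cap Y_{ex}$.*

**Proof.** If $w$ has been called, then $h_E(w)=h(w)$. A confirmed vertex therefore lies in $D$, and it is extreme in every convex set between $D$ and $D(E)$. A call at the weight of an unconfirmed vertex either confirms it or returns a point that cuts it off, and such a point is not in $E$. If all vertices are confirmed, then $D(E)=D$, because the two polyhedra have the same recession cone. Hence $h_E=h$. Every point of $Y_E\cap Y_{ex}$ is the unique maximizer for some weight, so it belongs to $E$. □

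The sequential bound of $N$ calls follows from Lemma 1. It is within a factor of two of optimal on every instance.

**Theorem 1.** *Suppose that an algorithm learns about $Y$ only through calls, is given no bound on $L$, and always outputs $Y_E\cap Y_{ex}$. Then, for every $Y$, it makes at least $\max\{q,f\}\geqslant N/2$ calls.*

**Proof.** See Appendix A. □

**Lemma 2.** *If $2^\ell\geqslant4p$ and all points of $E$ have size at most $\ell$, then the coordinates of each vertex of $D(E)$ have a common denominator at most $4^{p\ell}$. Moreover, every cell has volume at least $4^{-p^2L}$.*

**Proof.** A vertex is determined by $\sum w_i=1$ and $p$ equations with integer coefficients bounded by $2^\ell$. The determinant is at most $(p+1)!\,2^{p\ell}\leqslant4^{p\ell}$ in absolute value. Each cell contains a simplex spanned by linearly independent weights $w^1,\dots,w^p$ of vertices of $D$. Its volume is $|\det(w^1,\dots,w^p)|\geqslant4^{-p^2L}$. □

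We use two known results about convex bodies.

**(G)** Every closed halfspace that contains the centroid of a convex body contains at least the fraction $1/e$ of its volume [15].

**(S)** Let a convex body be given by a membership test, an inscribed ball of radius $r$, and an enclosing ball of radius $R$. One can estimate its volume to relative error $\theta$, with failure probability at most $\delta$. One can also draw a point whose distribution is within total variation distance $\theta$ of uniform. The numbers of tests and operations needed are polynomial in the dimension, $\log(R/r)$, $1/\theta$ and $\log(1/\delta)$ [10,19].

## 3. Basic parallel weight set decomposition approach

Fix $0<\varepsilon\leqslant1$ and put $\eta=\varepsilon/5$. Each discovery earns a credit of $\eta$, and a batch of calls may risk half of the current credit. Let $d$ be the current number of discoveries, and let $K_0\geqslant1$ be a threshold.

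- *Step 1.* Make one call, and set $\sigma=0$.
- *Step 2.* If the enumeration is complete, stop. Set $\kappa=\eta d-\sigma$ and $K=\lfloor\kappa/2\rfloor$. If $K<K_0$, make a single call that is certain to yield a discovery, and repeat Step 2.
- *Step 3.* Make a batch of $K$ simultaneous calls. Decide whether to raise an *alarm*, by a rule that always raises one if the batch yields fewer than $(1-2\eta)K$ discoveries. If there is an alarm, add $K$ to $\sigma$. Go to Step 2.

**Lemma 3.** *The number of calls made is at most $(1+\varepsilon)d$. Moreover, consider consecutive rounds with a fixed $K_0$, of which at most $J$ raise alarms and each begins with $d\leqslant N_0$. The number of these rounds is*

$$O\big(((J+1)K_0+\log N_0)/\eta\big).$$

**Proof.** An alarm removes at most half of the credit, so $\kappa\geqslant0$ throughout. Thus the batches with alarms contain $\sigma\leqslant\eta d$ calls. The other rounds contain at most $d/(1-2\eta)\leqslant(1+4\eta)d$ calls. This proves the first claim.

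A single call is made only when $\kappa<2K_0$, and it increases $\kappa$ by at least $\eta$. Since $\kappa$ decreases only at alarms, there are at most $(J+1)(2K_0/\eta+1)$ single calls. At the start of a batch, $2\leqslant\kappa\leqslant N_0$ and $K\geqslant\kappa/4$. A batch without an alarm yields at least $K/2$ discoveries, so it multiplies $\kappa$ by at least $1+\eta/8$. An alarm decreases $\log\kappa$ by at most 1. Hence there are $O((J+1+\log N_0)/\eta)$ batches. □

It remains to bound the number of alarms. The next lemma says that frequent repetition in a random batch shows that much probability mass has been covered. The idea goes back to the Good–Turing estimate [13].

**Lemma 4.** *Let $\xi_1,\dots,\xi_K$ be independent draws from a distribution $\nu$ on a finite set. Let $T_0\subseteq\dots\subseteq T_K$ be subsets such that $T_j$ is determined by $\xi_1,\dots,\xi_j$. The probability that $\nu(T_K)<\eta/6$, while $\xi_j\in T_{j-1}$ for at least $\eta K$ indices $j$, is at most $2^{-\eta K}$.*

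**Proof.** Let $F_j$ be the event that $\xi_j\in T_{j-1}$ and $\nu(T_{j-1})<\eta/6$. Given the earlier draws, $F_j$ has probability at most $\eta/6$. The event in the lemma implies that $k=\lceil\eta K\rceil$ of the $F_j$ occur. This has probability at most $\binom Kk(\eta/6)^k\leqslant(e/6)^k\leqslant2^{-\eta K}$. □

We first apply the approach in the setting of [5], where the cell of each answer is available. Let $E=\{y^1,\dots,y^k\}$, with $y^i=Cx^i$ for an extreme point $x^i$ of $X$. Let $x^{i,1},\dots,x^{i,t_i}$ be the extreme points adjacent to $x^i$, and put $a^{ij}=C(x^{i,j}-x^i)$. By [5, Theorem 7],

$$w\notin W(y^i)\iff\langle w,a^{ij}\rangle>0\ \text{ for some } j. \tag{1}$$

The unexplored set $U=\Lambda\setminus\bigcup_iW(y^i)$ is in general not convex. The tree search in [5] examines up to $t_1t_2\cdots t_k$ linear systems to find a point in it. The product can be replaced by a sum. The underlying observation is that of the witness algorithm for partially observable Markov decision processes [18]. We use it to sample from $U$.

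**Theorem 2.** *The set $U$ is the union of the $t_1+\dots+t_k$ convex sets*

$$U_{ij}=\{w\in\Lambda\mid\langle w,y^i\rangle=h_E(w),\ \langle w,a^{ij}\rangle>0,\ \langle w,a^{ij'}\rangle\leqslant0\text{ for }j'<j\}.$$

*Any two of these sets intersect in a set of volume zero.*

**Proof.** Given $w\in U$, choose $i$ with $\langle w,y^i\rangle=h_E(w)$, and then the first $j$ supplied by (1). Then $w\in U_{ij}$. Conversely, $w\in U_{ij}$ implies $h(w)>h_E(w)$, so $w\in U$. Sets with the same $i$ are disjoint. Sets with $i\ne i'$ meet only where $\langle w,y^i-y^{i'}\rangle=0$. □

We call $X$ *nondegenerate* if exactly $n$ of its $m+n$ inequalities are tight at each extreme point. In the next theorem, work is the total number of arithmetic operations, comparisons and random draws on a parallel random access machine.

**Theorem 3.** *Let problem* (MOLP) *have input length $I$, with $p$ part of the input, and let $X$ be nondegenerate. A randomized algorithm always finds $Y_E\cap Y_{ex}$ with at most $(1+\varepsilon)q$ calls. Its expected parallel time is $(I/\varepsilon)^{O(1)}$, and its expected work is $q^2(I/\varepsilon)^{O(1)}$.*

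**Proof.** We use the basic approach, counting only the points of $E$ as discoveries. Put $\lambda=\lceil c_0\log(I/\eta)\rceil$ and $K_0=\lceil\lambda/\eta\rceil$, where $c_0$ is a large absolute constant. Note that $L$ and $\log q$ are polynomial in $I$.

By nondegeneracy, $t_i=n$, and the vectors $a^{ij}$ are found by pivoting. Discard the empty sets $U_{ij}$ with $a^{ij}=0$. Each remaining set is given by at most $k+n+p$ inequalities, each of length polynomial in $I$. Testing a point against them takes polynomial parallel time and work $kI^{O(1)}$. With $I^{O(1)}$ such tests, the ellipsoid method [14] decides whether $U_{ij}$ has an interior and, if so, finds a ball of radius at least $2^{-I^{O(1)}}$ in it. We process all the sets simultaneously.

If none has an interior, then no cell is missing, and we stop. Otherwise, the center of any of the balls serves for the single call in Step 2.

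For a batch, put $\theta=\eta/100$. Use (S) to estimate all the volumes to relative error $\theta$, with total failure probability at most $2^{-\lambda}$. For each call, independently select a set with probability proportional to its estimate, and draw a nearly uniform point from it. If the estimates are accurate, Theorem 2 shows that the point is within total variation distance $4\theta$ of uniform on $U$.

Round the point, within $\Lambda$, to polynomially many bits. Rounding can change the answer only near one of the at most $q^2$ hyperplanes $\langle w,y-y'\rangle=0$, where $y,y'\in Y_E\cap Y_{ex}$ are distinct. Since $\operatorname{vol}U\geqslant4^{-p^2L}$, the precision can be chosen so that this affects at most the fraction $\theta$ of $U$. Hence the distribution $\nu$ of an answer is within $5\theta<\eta/12$ of the distribution that gives each missing point $y$ the probability $\operatorname{vol}W(y)/\operatorname{vol}U$.

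Let $T_j$ consist of $E$ and the first $j$ answers. Raise an alarm if the $j$th answer lies in $T_{j-1}$ for at least $\eta K$ indices $j$. This rule is admissible in Step 3, and it can be checked by sorting. Call a round *faulty* if the estimates fail, or if there is an alarm with $\nu(T_K)<\eta/6$. By Lemma 4, this has probability at most $2^{1-\lambda}$, whatever the past. An alarm in any other round removes at least the fraction $\eta/12$ of the volume of $U$. By Lemma 2, there can be only $J=O(p^2L/\eta)$ such alarms.

Lemma 3 now gives a number $\rho=\lambda(I/\eta)^{O(1)}$ such that, from any state, the algorithm stops within $\rho$ rounds unless one of them is faulty. For large $c_0$ we have $2^{1-\lambda}\rho\leqslant1/2$. The expected number of rounds is therefore $O(\rho)$. Each round takes parallel time $(I/\varepsilon)^{O(1)}$ and work $q^2(I/\varepsilon)^{O(1)}$. The bound on the calls follows from Lemma 3. □

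**Remark 1.** Some assumption on $X$ is needed in Theorem 3 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is coNP-complete to decide whether a polytope given by inequalities lies in the convex hull of given points [12]. The convex hull of the polytope and the points is the outcome set of a linear program of polynomial length. Appending minus the sum of the objectives makes every outcome efficient. An output-polynomial enumeration, run with a time limit, would then decide the containment.

## 4. The Parallel Weight Set Decomposition Algorithm

We now assume that a call returns only a point. The unexplored weights are then unknown, and we cannot sample from them. Instead, we sample linear objectives and try to minimize each of them over $D$.

For each objective, we test points of $D(E)$ that start at its current minimizer and move gradually inward. A call that yields no discovery then has a useful meaning: it shows that earlier answers have already made substantial progress on that objective. The progress measure is that of the center of gravity method [23].

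Throughout the construction, $2^\ell\geqslant4p$ and all points of $E$ have size at most $\ell$. Put

$$Q=4^{p\ell},\qquad M=4Q^2,\qquad H=M^{p+1}.$$

Let $\Gamma$ be the family of *test objectives*

$$g(w,t)=\beta t-\langle\alpha,w\rangle+\sum_{i=1}^pM^{-i}w_i,$$

where $\alpha\in\mathbb Z^p$, $\beta\in\mathbb Z$, $\|\alpha\|_\infty\leqslant p2^\ell$ and $1\leqslant\beta\leqslant p2^\ell$. Then $\log|\Gamma|=O(p\ell)$ and $\log H=O(p^2\ell)$.

**Lemma 5.** *Let all points of $E$ and $E'$ have size at most $\ell$, and let $g\in\Gamma$.*

*(a) If $z\ne z'$ are vertices of $D(E)$ and $D(E')$, respectively, then $|g(z)-g(z')|\geqslant2/H$. In particular, $g$ has a unique minimizer over $D(E)$.*

*(b) Every vertex of $D(E)$ is the minimizer of some member of $\Gamma$.*

*(c) The set $\Lambda\times[-2^\ell,2^\ell+1]$ contains all vertices of $D(E)$, and $g$ varies by at most $H$ on it.*

**Proof.** See Appendix A. □

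A test objective is *closed* if its minimizer over $D(E)$ is confirmed, and *open* otherwise. By Lemma 1, a closed objective stays closed. By Lemma 5(b), an open objective exists as long as some vertex is unconfirmed.

The algorithm works in *sweeps*. Let $E_0$ be the value of $E$ at the start of a sweep. For $g\in\Gamma$, let $z_0$ be its minimizer over $D(E_0)$, and define

$$B_g(\tau)=\{z\in D(E_0)\mid g(z)\leqslant g(z_0)+\tau\},\qquad\tau>0.$$

These are $p$-dimensional convex bodies. Contracting towards $z_0$ shows that

$$\operatorname{vol}B_g(\tau)\geqslant(\tau/\tau')^p\operatorname{vol}B_g(\tau')\qquad(\tau\leqslant\tau'). \tag{2}$$

Call a point a *center* of a convex body if every closed halfspace containing the point contains at least a quarter of the volume. A center lies in the body, and by (G) a rational center exists.

Put $\tau_s=H^{-1}(1+1/p)^{s-1}$ for $s\geqslant1$. Let $S$ be the first index with $\tau_S\geqslant H$, so that $S=O(p^3\ell)$. For $1\leqslant s<S$, let $z_s$ be a rational center of $B_g(\tau_s)$, chosen by a fixed rule. Let $z_S=(w^\circ,2^\ell)$, where $w^\circ=(1/p,\dots,1/p)$. By Lemma 5(c), $z_S\in B_g(\tau_S)$. No point of size at most $\ell$ cuts off $z_S$.

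The list $z_0,\dots,z_S$ depends on $g$ and stays fixed during the sweep. It is computed only when $g$ is drawn. The *index* of $g$ is the least $s$ such that $z_s$ lies in the current $D(E)$, and this $z_s$ is the *test point* of $g$. An open objective is *saturated* if its index is at least 1 and its test point lies in $D$. A call at the weight of the test point reveals whether this is so.

**Lemma 6.** *For a fixed $\ell$, each $g\in\Gamma$ is saturated in at most $P=O(p^3\ell)$ sweeps.*

**Proof.** Let $E^\ell$ consist of all points of $Y_E\cap Y_{ex}$ of size at most $\ell$. Let $v$ be the minimum of $g$ over $D(E^\ell)$, and put

$$R(E)=\{z\in D(E)\mid g(z)\leqslant v\}.$$

This set shrinks as $E$ grows. Suppose that $g$ is saturated, with index $s$, when the set of answers is $E$, in a sweep that began with $E_0$. Put $\gamma=v-g(z_0)$, so that $R(E_0)=B_g(\gamma)$.

Since $s\geqslant1$, the point $z_0$ is not in $D(E)$, and hence not in $D(E^\ell)$. Lemma 5 gives $2/H\leqslant\gamma\leqslant H$. It also shows that $B_g(H)$ contains $\Lambda\times[2^\ell,2^\ell+1]$, which has volume 1. Since $\beta\geqslant1$, the part of $B_g(\gamma)$ over any one weight has length at most $\gamma$. Together with (2), these facts give

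$$H^{-2p}\leqslant\operatorname{vol}R(E_0)\leqslant H. \tag{3}$$

Next, $z_s\in D\subseteq D(E^\ell)$ and $z_s\in B_g(\tau_s)$. Thus $v\leqslant g(z_s)\leqslant g(z_0)+\tau_s$, and so $\gamma\leqslant\tau_s$. Let $r$ be the largest index with $\tau_r<\gamma$. Then $1\leqslant r<s$ and $\gamma\leqslant(1+1/p)\tau_r$. By (2), the body $B_g(\tau_r)\subseteq R(E_0)$ has at least a third of the volume of $R(E_0)$.

Because $r<s$, its center $z_r$ is not in $D(E)$. Some closed halfspace therefore contains $z_r$ and misses $D(E)$. This halfspace contains at least a quarter of $B_g(\tau_r)$. Hence

$$\operatorname{vol}R(E)\leqslant\tfrac{11}{12}\operatorname{vol}R(E_0). \tag{4}$$

By (3) and (4), the number of such sweeps is $O(p\log H)=O(p^3\ell)$. □

Combining the test points with the basic approach gives the following algorithm. As before, $\eta=\varepsilon/5$ and $c_0$ is a large absolute constant. The count $d$ now includes the confirmed vertices.

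**Parallel Weight Set Decomposition Algorithm**

- *Step 1.* Make one call, let $E$ consist of its answer, and set $\sigma=0$.
- *Step 2.* Let $\ell$ be the least power of two such that $2^\ell\geqslant4p$ and all points of $E$ have size at most $\ell$. Set $\lambda=\lceil c_0\log(p\ell/\eta)\rceil$ and $K_0=\lceil\lambda/\eta\rceil$.
- *Step 3.* Start a sweep by setting $E_0=E$.
- *Step 4.* If all vertices of $D(E)$ are confirmed, stop. If some point of $E$ has size greater than $\ell$, go to Step 2. Set $K=\lfloor(\eta d-\sigma)/2\rfloor$. If $K<K_0$, call the weight of an unconfirmed vertex, update $E$ and $d$, and repeat Step 4.
- *Step 5.* In 5.1 and 5.2, all properties of test objectives refer to the state before the batch.
  - *5.1.* Draw $g_1,\dots,g_K$ independently and uniformly from the open objectives. Call the weights of their test points simultaneously.
  - *5.2.* Let $T_j$ be the set of open objectives whose test point is cut off by one of the first $j$ answers, together with those of index 0 whose test point has one of the first $j$ weights. Raise an *alarm of the first kind* if at least $\eta K$ of the draws are saturated. Raise an *alarm of the second kind* if $g_j\in T_{j-1}$ for at least $\eta K$ indices $j$.
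  - *5.3.* Update $E$ and $d$. If there is any alarm, add $K$ to $\sigma$. If there is an alarm of the first kind, go to Step 3. Otherwise, go to Step 4.

**Theorem 4.** *Let $p\geqslant2$, let $Y\subset\mathbb R^p$ be a nonempty rational polytope, and let $0<\varepsilon\leqslant1$. Without knowing $q$, $f$ or $L$, the algorithm always stops with $E=Y_E\cap Y_{ex}$ after at most $(1+\varepsilon)(q+f)$ calls. Its expected number of rounds is*

$$O\big(p^7L^3\varepsilon^{-4}\log(pL/\varepsilon)\big),$$

*where the implied constant is absolute.*

**Proof.** We first check that the alarm rule is admissible. Suppose that $g_j$ is neither saturated nor in $T_{j-1}$, and let $z$ be its test point.

If $z\notin D$, the $j$th answer cuts off $z$. No point of $E$ and no earlier answer of the batch does so, and hence the answer is new. If $z\in D$, the index of $g_j$ is 0. Then $z$ minimizes $g_j$ over $D(E)$, and it is an unconfirmed vertex because $g_j$ is open. The $j$th call confirms it, and no earlier call of the batch has the same weight.

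These draws therefore yield distinct discoveries, and a batch without an alarm yields at least $(1-2\eta)K$ of them. By Lemmas 1 and 3, every run makes at most $(1+\varepsilon)N$ calls. In particular, it stops, and its output is correct.

To count rounds, fix a value of $\ell$. Let $\mathcal O$ be the set of open objectives at the start of a batch. Call an alarm of the first kind *justified* if at least $\eta|\mathcal O|/6$ objectives are saturated. Call an alarm of the second kind *justified* if $|T_K|\geqslant\eta|\mathcal O|/6$. Apply Lemma 4 once to the constant sequence given by the set of saturated objectives, and once to the sets $T_j$. It shows that a batch raises an unjustified alarm with probability at most $2^{1-\lambda}$, whatever the past.

Consider consecutive rounds, with this $\ell$, in which all alarms are justified. Divide them into *phases* according to the integer $i$ with $2^{i-1}<|\mathcal O|\leqslant2^i$. Since $\mathcal O$ only shrinks, there are at most $G=\lceil\log|\Gamma|\rceil+1=O(p\ell)$ phases, and at most $2^i$ objectives are ever open in phase $i$.

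Each alarm of the first kind in phase $i$ has at least $\eta2^i/12$ saturated objectives. These alarms occur in different sweeps. By Lemma 6, a phase contains at most $12P/\eta$ of them. It follows that a phase meets at most $12P/\eta+1$ sweeps.

After a batch, each objective in $T_K$ is closed or has had its test point cut off. This can happen to one objective at most $S+2$ times in one sweep. Hence the part of a sweep that lies in one phase contains at most $12(S+2)/\eta$ alarms of the second kind. The total number of alarms is therefore at most

$$J=O(GPS/\eta^2)=O(p^7\ell^3/\eta^2).$$

There are at most $|\Gamma|$ points of size at most $\ell$. By Lemma 5(b), $D(E)$ has at most $|\Gamma|$ vertices. Thus $d\leqslant2|\Gamma|$ at the start of each round with this $\ell$. Lemma 3 now gives a number

$$\rho=O(p^7\ell^3\lambda/\eta^4)$$

such that, from any state, the algorithm stops or increases $\ell$ within $\rho$ rounds, unless an unjustified alarm occurs in these rounds. For large $c_0$, the latter event has probability at most $2^{1-\lambda}\rho\leqslant1/2$. The expected number of rounds with this $\ell$ is therefore at most $2\rho$. Summing over the powers of two $\ell<2L$ completes the proof. □

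**Remark 2.** If only $k$ solvers are available, each batch can be divided into groups of at most $k$ calls. The expected number of rounds is then at most

$$(1+\varepsilon)N/k+(pL/\varepsilon)^{O(1)}.$$

Thus the sequential bound $N$ is divided by nearly $k$, as long as $N/k$ dominates a polynomial in $p$, $L$ and $1/\varepsilon$.

## 5. Computational considerations and hard problems

Theorem 4 counts calls and rounds. For fixed $p$, the remaining computation takes expected time polynomial in $q$, $L$ and $1/\varepsilon$, for the following reasons.

The polyhedron $D(E)$ has at most $(q+p)^p$ vertices, and they can be listed directly. The test objectives minimized at a given vertex correspond to the integer points $(\alpha,\beta)$ of a rational polytope of dimension at most $p+1$. Barvinok's algorithm [3] counts such points in polynomial time. Repeated bisection and counting then gives the uniform draws of Step 5.1. Centroids can be computed by triangulation. The sets $T_j$ need not be formed, since only the drawn objectives are tested for membership.

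For every $p$, the weights can also be kept short. The bodies $B_g(\tau_s)$ have volume at least $H^{-2p}$ and diameter $O(H)$. Rounding a centroid to $(p\ell)^{O(1)}$ bits therefore changes the part of the body in any halfspace through it by less than a tenth of the volume. Since $1/e-1/10>1/4$, the rounded point is a center.

If polynomially many additional calls are acceptable, the number of rounds can be reduced further. The next result uses multiplicative grids of weights, which are familiar from approximation algorithms [16]. Here the grid is rebuilt in each round inside every simplex of the current decomposition, and the result is exact.

**Theorem 5.** *For each fixed $p$ there is a constant $c_p$ with the following property. Given $L$ and an integer $K\geqslant c_p(qL)^{2p}$, a deterministic algorithm finds $Y_E\cap Y_{ex}$ in at most $c_p(1+L/\log K)$ rounds of at most $K$ calls each.*

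**Proof.** In this proof, $c$ and all implied constants depend only on $p$. Put $r=\lfloor(\log K)/(4p)\rfloor$ and $\zeta=2^{-r-cL}$, with $c$ a large integer. Let $\mathcal G$ be the set of numbers in $[\zeta,1]$ with at most $r+1$ significant binary digits. Then $|\mathcal G|=O(2^r(L+r))$.

Begin with one call. In each later round, take the barycentric subdivision of the decomposition of $\Lambda$ into the regions on which $h_E$ is linear. It has at most $(q+p)^p$ maximal simplices. For each of them, with vertices $u^1,\dots,u^p$, call these vertices and all weights

$$\sum_i\mu_iu^i\Big/\sum_i\mu_i,\qquad\mu\in\mathcal G^p. \tag{5}$$

This takes $O((qL)^p4^{rp})\leqslant K$ calls. Stop when a round returns no new point. All vertices of $D(E)$ are then confirmed, so the output is correct.

Let $y$ be a point that is still missing. Put

$$\psi(w)=\langle w,y\rangle-h_E(w),\qquad V=\{w\in\Lambda\mid\psi(w)\geqslant0\}.$$

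The function $\psi$ is concave, and $V\supseteq W(y)$. Let $\psi$ attain its maximum $\psi^*>0$ at $w^*$. Let $\|\cdot\|$ be the norm with unit ball $V-V$. We claim that every $w\in V$ is within distance $5\cdot2^{-r}$ of a called weight.

Write $w=\sum\xi_iu^i$ in a simplex of the subdivision. Since $\psi$ is affine there, $\sum\xi_i\psi(u^i)\geqslant0$. The positive terms sum to at most $\psi^*$, so $\sum\xi_i|\psi(u^i)|\leqslant2\psi^*$. By concavity,

$$w^*+\frac{\psi^*}{\psi^*+|\psi(u^i)|}\,(u^i-w^*)\in V.$$

Hence $\|u^i-w\|\leqslant2+|\psi(u^i)|/\psi^*$, and

$$\sum_i\xi_i\|u^i-w\|\leqslant4. \tag{6}$$

By Lemma 2, $V$ contains a Euclidean ball of radius $2^{-O(L)}$. For large $c$, this gives $\zeta\sum_i\|u^i-w\|\leqslant2^{-r}$.

Round each $\xi_i$ up to $\mu_i\in\mathcal G$, so that $0\leqslant\mu_i-\xi_i\leqslant2^{-r}\xi_i+\zeta$. The weight (5) differs from $w$ by

$$\sum_i(\mu_i-\xi_i)(u^i-w)\Big/\sum_i\mu_i .$$

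Since $\sum\mu_i\geqslant1$, the claim follows from (6).

Suppose that $y$ is still missing after the round, and let $V'\subseteq V$ be its new set. If a call at $w'$ returned $y'$, then the nonzero linear form $\langle\cdot,y-y'\rangle$ is nonnegative on $V'$ and nonpositive at $w'$. Thus no called weight is interior to $V'$.

By John's theorem, we may choose affine coordinates in which $V$ contains a unit ball and lies in a ball of radius $p$. By the claim, $V'$ has inradius $O(2^{-r})$ in these coordinates. Its surface area is $O(1)$, and its volume is at most the product of these two quantities. For large $c_p$, it follows that

$$\operatorname{vol}V'\leqslant O(2^{-r})\operatorname{vol}V\leqslant2^{-r/2}\operatorname{vol}V.$$

As long as $y$ is missing, $4^{-p^2L}\leqslant\operatorname{vol}V\leqslant1$. Hence every $y$ is found within $O(1+L/r)$ rounds. □

The following family of problems shows that this rate is optimal. It hides information in nested intervals, in the manner of lower bounds for parallel convex minimization [22].

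**Theorem 6.** *For all integers $T,K\geqslant1$, there is a distribution on polytopes $Y\subset\mathbb R^2$ with $q=4T+2$ and $L=O(T\log(2TK))$ that has the following property. Any randomized algorithm that learns about $Y$ only through $T$ rounds of at most $K$ calls outputs $Y_E\cap Y_{ex}$ with probability at most $1/4$. This holds even if each call also returns the cell of its answer.*

**Proof.** See Appendix A. □

Appending zero objectives extends Theorem 6 to every fixed $p$. Thus $\Omega(L/\log(KL))$ rounds are needed on instances with $q\leqslant L$. For $K\geqslant L$, this matches the order in Theorem 5. It also shows that the dependence on $L$ cannot be removed: when $L$ is large, the number of rounds can be proportional to $q$.

## 6. Concluding observations

1. For any number of objectives, the weighted sum problems needed to find $Y_E\cap Y_{ex}$ can be arranged in an expected polynomial number of rounds. Their total exceeds the sequential bound $q+f$ by an arbitrarily small fraction. Since only a weighted sum solver is used, this applies to bounded linear, integer and mixed integer programs alike.

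2. For nondegenerate linear programs, the unexplored weight set of Benson and Sun can be sampled almost uniformly, although it is not convex. This yields expected polynomial parallel time for the entire computation, with $p$ variable.

3. For variable $p$ and general $Y$, Theorem 4 bounds only calls and rounds. We do not claim that the weights can then be chosen in output-polynomial time. Likewise, Theorems 1 and 6 concern methods that use only calls, and not methods that inspect an explicit linear program.

4. The exponents in Theorem 4 have not been optimized, and the algorithms have not been tested numerically. We leave open whether, for fixed $p\geqslant3$, one can achieve $O(N)$ calls and $O(L)$ rounds at the same time.

## Appendix A

**Proof of Theorem 1.** Consider a run that occurs with positive probability. It clearly makes at least one call. Suppose that some $y\in Y_E\cap Y_{ex}$ is never returned. The convex hull of the other efficient extreme points then gives the same answers and requires a different output. Hence there are at least $q$ calls.

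Suppose next that the weight $w$ of some vertex of $D$ is never called. A supporting hyperplane that exposes this vertex gives a rational $\bar y$ such that $\langle w',\bar y\rangle\leqslant h(w')$ on $\Lambda$, with equality only at $w'=w$. Put $y'=\bar y+\delta(1,\dots,1)$, where $\delta>0$ is rational. For small $\delta$, the point $y'$ is strictly suboptimal at each of the finitely many called weights. Thus $\operatorname{conv}(Y\cup\{y'\})$ gives the same answers as $Y$. Its optimal value at $w$ is larger, so it requires a different output. Hence there are at least $f$ calls. □

**Proof of Lemma 5.** (a) Let $z=(w,t)$ and $z'=(w',t')$. Then

$$g(z)-g(z')=\sum_{i=0}^pM^{-i}\delta_i,$$

where $\delta_0=\beta(t-t')-\langle\alpha,w-w'\rangle$ and $\delta_i=w_i-w_i'$ for $i\geqslant1$. The $\delta_i$ are not all zero. By Lemma 2, each nonzero $\delta_i$ has absolute value at least $Q^{-2}=4/M$. Also, $|\delta_i|\leqslant1$ for $i\geqslant1$.

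If the first nonzero term has index $i$, its absolute value is at least $4M^{-i-1}$, while the later terms total at most $2M^{-i-1}$. The difference therefore has the sign of this term and absolute value at least $2/H$. Since $\beta>0$, the minimum of $g$ over $D(E)$ is attained on a bounded face. This face must be a single vertex.

(b) Write the inequalities of $D(E)$ as $w_i\geqslant0$ and $vt-\langle u,w\rangle\geqslant0$, where $u/v\in E$ is represented as in the definition of size. At a vertex $z$, choose $p$ tight inequalities that determine $z$ together with $\sum w_i=1$. At least one of them involves $t$. Their sum has the form $\beta t-\langle\alpha,w\rangle\geqslant0$, with $\alpha$ and $\beta$ in the permitted ranges. On $D(E)$, it holds with equality only at $z$. By the sign statement in (a), the corresponding $g$ is minimized at $z$.

(c) At a vertex, $|t|=|h_E(w)|\leqslant2^\ell$. On the stated set, $|g|\leqslant p2^\ell(2^\ell+2)+1\leqslant H/2$. □

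**Proof of Theorem 6.** Identify $x\in[0,1]$ with the weight $(x,1-x)$. Identify each affine function of $x$ with the outcome whose weighted sum it is.

Put $B=4(TK+1)$, $r_j=(10B)^{-j}/2$ and $x_0=1/2$. For $j=1,\dots,2T+1$, divide $[x_{j-1}-r_{j-1},x_{j-1}+r_{j-1}]$ into $B$ equal intervals, each of length $20r_j$. Let $x_j$ be the midpoint of one of them, chosen uniformly at random. Define

$$\varphi_j(x)=2^{-j}(|x-x_j|-r_j).$$

The two affine pieces of $\varphi_j$ are the outcomes of *level* $j$. Let $Y$ be the convex hull of all these outcomes, so that $h=\max_j\varphi_j$. The outcomes have size $O(T\log B)$.

If $i>j$ and $|x-x_j|>3r_j$, then

$$\varphi_i(x)\leqslant2^{-j-1}(|x-x_j|+r_j)<\varphi_j(x). \tag{A.1}$$

If $i<j$ and $|x-x_j|\leqslant4r_j$, then $x$ lies in $[x_i-r_i,x_i+r_i]$, at distance at least $6r_j$ from its endpoints. Hence

$$\varphi_i(x)\leqslant-6\cdot2^{-i}r_j<\varphi_j(x). \tag{A.2}$$

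The outcomes of level $j$ are therefore the unique maximizers at the positive weights $x_j\pm4r_j$. This gives $q=4T+2$.

Let $Y_j$ be the convex hull of the first $j$ levels, and consider a call at $x$ with $|x-x_j|>3r_j$, where $j\leqslant 2T$. By (A.1), it returns the same point for $Y$ and for $Y_{j+1}$, and this point has level at most $j$. Its cell is also the same for both polytopes. Indeed, their value functions agree where $|x-x_{j+1}|>3r_{j+1}$, by (A.1). The cell avoids all other weights in both cases, by (A.2).

Fix the random choices of the algorithm. Consider a simulated run in which round $i$ is answered from $Y_{2i}$. The calls of round $i$ depend only on $x_1,\dots,x_{2i-2}$. Each of them is within $3r_{2i-1}$ of at most one of the $B$ possible values of $x_{2i-1}$. Hence, with probability at least $1-TK/B$, no call of any round $i$ is this close to $x_{2i-1}$. In that case the simulated run coincides with the real one.

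The simulated output depends only on $x_1,\dots,x_{2T}$, whereas the $B$ possible values of $x_{2T+1}$ require different outputs. The probability of success is therefore at most $(TK+1)/B=1/4$. □
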